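# BOOTSTRAP DISTRIBUTIONS AS APPROXIMATE POSTERIORS IN ANALYTIC MOMENT MODELS, WITHOUT IDENTIFICATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

We ask when a bootstrap distribution can stand in for a posterior. We consider i.i.d. data and bounded moment functions that are continuous in the data and analytic in a finite-dimensional parameter. We allow every target that can be defined from the moments by a finite formula, using operations such as differentiation, equation solving, global optimization, and pretesting. If the data have full support and the posterior for the moment function obeys a weak Bernstein–von Mises theorem, then the Bayes and nonparametric bootstraps approach the posterior for the target in signed Kolmogorov distance. No identification, rank, uniqueness, or interior condition is needed. Under a Dirichlet process prior, the distance is $O(n^{-1/2+\varepsilon})$ with high probability for every $\varepsilon>0$, uniformly over data distributions bounded below by a fixed measure of full support. The proof rests on a Gaussian anti-concentration bound for the boundaries of finitely defined events. The exponent $1/2$ cannot be improved in general, and analyticity cannot be replaced by infinite differentiability.

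KEYWORDS: Bayes bootstrap, Bernstein–von Mises theorem, weak identification, anti-concentration, o-minimality.

## 1. INTRODUCTION

WHEN A NORMAL APPROXIMATION FAILS, a researcher needs something else to report. Andrews and Shapiro (2026) propose the bootstrap distribution. They show that, for a broad audience of Bayesian decision-makers, the regret from a report is controlled by its signed Kolmogorov (SK) distance from the posterior under a central prior. Their proposal is meant to apply whatever the reason that normality fails. It therefore depends on one premise: that the bootstrap is close to the posterior, in SK distance, even for irregular targets.

The premise is understood when the target is a function of a fixed, finite-dimensional parameter that obeys a Bernstein–von Mises (BvM) theorem in total variation. Nonlinear structural models usually offer no such parameter. A GMM or likelihood target depends on an entire function, namely the expected moments at each parameter value. For that function, BvM theorems give weak convergence. Weak convergence does not control a target that jumps between distant minima, sticks to a constraint, or varies on a scale much finer than $n^{-1/2}$. Yet these are the cases in which a substitute for the normal report is needed.

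We prove the premise for analytic moment models. We assume that the moment functions are bounded, continuous in the data, and analytic in a parameter that ranges over a box. We call a target *tame* if the assertion that it lies below a threshold can be written with finitely many quantifiers over real numbers and finitely many evaluations of the moments and their derivatives. Extremum estimands, multistep GMM estimands, bounds from moment inequalities, and targets selected by pretests are tame. Tameness is checked by reading the definition of the target. It does not involve the distribution of the data.

For every tame target, and data with full support, a weak BvM theorem for the moment function implies that the bootstrap and the posterior merge in SK distance. We also give a bound that is uniform over data distributions bounded below by a fixed measure of full support. Up to a factor $n^\varepsilon$, the SK distance is at most a constant times the sum of $n^{-1/2}$ and the error in the weak BvM theorem. Under a Dirichlet process prior, the rate is thus almost the one for a sample mean, however badly the structural parameter is identified. The same argument gives a Gaussian-process approximation, at that rate, to the sampling distribution of every tame estimator.

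These results follow from a geometric theorem. The set of moment functions at which a tame assertion changes its truth value is thin, in a sense that is uniform over thresholds, locations, and scales. In finite dimensions, this would follow from the standard theory of o-minimal sets. That theory does not apply directly here. The moment function ranges over an infinite-dimensional space, and there is no bound on, for example, its number of local minima.

Earlier comparisons of bootstraps and posteriors treat regular targets (Newton and Raftery (1994), Lyddon, Holmes, and Walker (2019), Hjort (2026)) or Lipschitz functions of a finite-dimensional parameter (Kitagawa, Montiel Olea, Payne, and Velez (2020)). The closest result is Lemma 3 of Andrews and Shapiro (2026). It reduces the premise to agreement on a class of functions that contains the indicators of the target's threshold events. They give sufficient conditions in a supplement; our comparison is with their main text. In our setting, no continuity or anti-concentration property of the target has to be verified.

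Work on identification failure derives limit theory under particular structures (Stock and Wright (2000), Andrews and Cheng (2012), Andrews and Mikusheva (2022)). Watanabe (2009) uses analyticity to study parametric posteriors in singular likelihood models. Cox (2020) gives conditions for a random criterion to have a unique minimizer. Gaussian approximations with rates are available for M-estimators under further conditions on the criterion (Bentkus, Bloznelis, and Götze (1997), Imaizumi and Otsu (2020)). We know of no earlier result that covers all finitely defined targets without such conditions.

Section 2 defines tame targets and states the geometric theorem. Section 3 applies it to the bootstrap and to the audience's regret. Section 4 treats sampling distributions and the limits of the results. All proofs are in the Appendix.

## 2. A BOUND ON THE BOUNDARY OF A TAME STATEMENT

### 2.1. *Analytic Moment Models*

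The data $X=(X_1,\dots,X_n)$ are i.i.d. draws from a distribution $P_0$ on a separable metric space $\mathcal X$. Let $\Gamma=[-1,1]^p$, to which any box can be rescaled, and let $g:\mathcal X\times\Gamma\to\mathbb R^q$. We maintain the following assumption, except in a counterexample in Section 4.

ASSUMPTION 1: *Each $g(\cdot,\gamma)$ is continuous. There is a complex neighborhood $\mathcal U$ of $\Gamma$ to which every $g(x,\cdot)$ extends holomorphically, and the extension is bounded on $\mathcal X\times\mathcal U$.*

The *moment function* of a distribution $P$ is
$$m_P(\gamma)=\int g(x,\gamma)\,dP(x).$$
We write $\hat m$ for the moment function of the empirical distribution $P_n$.

We need a norm on moment functions. Expand $g(x,\gamma)=\sum_\nu a_\nu(x)T_\nu(\gamma)$ in tensor Chebyshev polynomials. By Bernstein's classical estimate, $|a_\nu(x)|\le CR^{-|\nu|}$ for some $R>1$ that depends only on $\mathcal U$. Fix $\rho\in(1,R)$ and set
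$$\Big\|\sum_\nu a_\nu T_\nu\Big\|^2=\sum_\nu\rho^{2|\nu|}|a_\nu|^2 .$$
This Hilbert norm is at most a constant times the supremum norm on $\mathcal U$.

Let $\mathcal M$ be the closed affine hull of $\{g(x,\cdot):x\in\mathcal X\}$, and let $\mathcal H=\mathcal M-\mathcal M$ be the associated Hilbert space. Every $m_P$ lies in $\mathcal M$. Let $\Sigma_P$ be the covariance operator on $\mathcal H$ of $g(X_1,\cdot)$ under $P$, and let $\hat\Sigma=\Sigma_{P_n}$.

EXAMPLE—Euler Equation: An observation $x=(x^c,x^r,x^z)$ records consumption growth, an asset return, and instruments. It lies in a compact box on which $x^c>0$. With discount factor $\gamma_1$ and risk aversion $\gamma_2$,
$$g(x,\gamma)=x^z\big(\gamma_1(x^c)^{-\gamma_2}x^r-1\big).$$
Assumption 1 holds, and $\mathcal H$ is infinite-dimensional. This model is a leading case of weak identification (Stock and Wright (2000)).

### 2.2. *Tame Statements and Tame Targets*

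A subset of a Euclidean space is *definable* if it can be described by a first-order formula built from real polynomials, the exponential function, and analytic functions restricted to compact boxes. A function is definable if its graph is. Maxima, ratios, logarithms, eigenvalues, generalized inverses, and indicators of definable sets are all definable.

DEFINITION 1: A *tame statement* about $m\in\mathcal M$, with free constants $c\in\mathbb R^a$, has the form
$$\mathsf Q_1v_1\cdots\mathsf Q_kv_k:\quad\big(c,\,v,\,\partial^{\alpha_1}m(\gamma^1(c,v)),\dots,\partial^{\alpha_J}m(\gamma^J(c,v))\big)\in S.$$
Here each $\mathsf Q_j$ is $\exists$ or $\forall$, each $v_j$ ranges over $\mathbb R$, the set $S$ is definable, and the $\gamma^j$ are definable maps into $\Gamma$. We write $A_c\subseteq\mathcal M$ for the set on which the statement is true. A real target $\theta(P)$ is *tame* if there is a tame statement such that $\theta(P)\le t$ exactly when $m_P\in A_t$.

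A target may depend on tuning constants, including $n$, by treating them as further free constants. Our bounds are uniform in the free constants. We take targets to be measurable. For general statements, the bounds hold for inner and outer probabilities alike.

EXAMPLE—Euler Equation, Continued: Let $\theta(P)$ be the smallest value of $\gamma_2$ among the global minimizers of $m_P(\gamma)'Wm_P(\gamma)$. Then $\theta(P)\le t$ says
$$\exists\gamma\in\Gamma\ \ \forall\tilde\gamma\in\Gamma:\quad\gamma_2\le t\ \text{ and }\ m(\gamma)'Wm(\gamma)\le m(\tilde\gamma)'Wm(\tilde\gamma).$$
The target is tame whether the minimizers form a point, several points, or a curve. If we append the products $g_jg_k$ to $g$, then two-step and continuously updated GMM are also tame, under any definable rule for breaking ties and handling degenerate cases. So are the endpoints of an Anderson–Rubin confidence set, and an estimand that drops an instrument when an overidentification test rejects.

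### 2.3. *The Boundary Bound*

Let $\partial A_c$ be the boundary of $A_c$ in $\mathcal M$, and let $B(m_0,r)$ be an open ball in $\mathcal M$.

THEOREM 1—Thin Boundaries: *Fix a tame statement, a point $m_0\in\mathcal M$, a radius $r>0$, and $\varepsilon\in(0,1)$. There is a compact set $\mathcal K$ of unit vectors in $\mathcal H$ with the following property. For each $\lambda>0$, there is a constant $C$ such that*
$$\Pr\big\{\operatorname{dist}\big(m+sZ,\ \partial A_c\cap B(m_0,r)\big)\le\delta\big\}\ \le\ C\,\frac{\delta^{1-\varepsilon}}{s}$$
*for all $c$, all $m\in B(m_0,r)$, all $s,\delta\in(0,1]$, and every centered Gaussian $Z$ in $\mathcal H$ satisfying*
$$\mathrm E\|Z\|^2\le1/\lambda,\qquad\operatorname{Var}\langle Z,f\rangle\ge\lambda\ \text{ for all }f\in\mathcal K.\tag{1}$$

If the boundary were a hyperplane, the bound would be $C\delta/s$. Theorem 1 says that every tame boundary behaves almost as well. The center $m$ is arbitrary within the ball. Identification is a property of the center, which explains why no identification condition appears.

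The proof counts equations. Two interior local minima of a criterion tie when $2p+1$ equations hold in $2p$ unknowns. We show that every change in the truth value of a tame statement requires a solution to one of finitely many systems with more equations than unknowns. Such a count is informative only if the equations remain independent, and independence can fail as points collide or approach a singularity. Analyticity lets us orthonormalize the equations without losing compactness.

Three ingredients have precedents. The use of finitely generated ideals to obtain uniform bounds follows Françoise and Yomdin (1997). The count uses the Fredholm index, as in Smale (1965), and resembles the dimension counts for generic functions in Zilber (2002) and Le Gal (2010). The last step approximates a smooth image by algebraic pieces, as in Yomdin (1983).

## 3. THE BOOTSTRAP AS A SURROGATE FOR EVERY TAME TARGET

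### 3.1. *Agreement of the Bootstrap and the Posterior*

Let $\pi^*$ be a central prior on $P$. Let $\pi^S(\cdot\mid X)$ denote either the Bayes bootstrap distribution of $P$ (Rubin (1981)) or the nonparametric bootstrap distribution. We measure the error in the weak BvM theorem by
$$\Delta_n=\text{Prokhorov distance between the posterior of }\sqrt n(m_P-\hat m)\text{ and }N(0,\hat\Sigma).$$
Under a fixed $P_0$, the law $N(0,\hat\Sigma)$ converges weakly to $N(0,\Sigma_{P_0})$. The condition that $\Delta_n\to0$ in probability is therefore the usual BvM theorem in the bounded Lipschitz metric.

For a tame statement, let
$$D_n=\sup_c\big|\pi^S(m_P\in A_c\mid X)-\pi^*(m_P\in A_c\mid X)\big|.$$
The SK distance between two distribution functions is the sum of their largest positive and negative gaps. For a tame target, it follows that
$$d_{\rm SK}\big(\pi^S(\theta\mid X),\pi^*(\theta\mid X)\big)\le2D_n .$$

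THEOREM 2—Surrogacy Without Identification: *Fix a tame statement.*

(i) *If $P_0$ has full support and $\Delta_n\to0$ in probability, then $D_n\to0$ in probability.*

(ii) *Let $\mu$ be a distribution with full support, and let $b,\varepsilon>0$. There is a constant $C$ such that, for every $n$ and every $P_0\ge b\mu$, the following holds with probability at least $1-C/n$. For every central prior,*
$$D_n\le Cn^{\varepsilon}\big(\Delta_n+n^{-1/2}\big).$$
*On the same event, the probabilities that the two bootstraps assign to $A_c$ differ by at most $Cn^{-1/2+\varepsilon}$ for all $c$.*

Part (i) asks for no rate. For instance, suppose that the data lie in a compact interval and that $\partial_xg$ is bounded on $\mathcal X\times\mathcal U$. Integration by parts makes $m_P$ a continuous affine function of the CDF. A BvM theorem for the CDF in the supremum norm, as in Castillo and Nickl (2014), then suffices for every tame target.

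Part (ii) is uniform. The condition $P_0\ge b\mu$ keeps the noise in the data from vanishing. It admits, for example, every mixture of $\mu$ with another distribution that leaves weight at least $b$ on $\mu$.

EXAMPLE—Euler Equation, Continued: Let $\mu$ be any distribution of full support under which the instruments are irrelevant. Part (ii) covers all sequences $(1-u_n)\mu+u_nP_n'$ with $u_n\le1/2$ and $P_n'$ arbitrary. Identification may thus weaken at any rate, in any direction. The model may be misspecified, and the minimizers may lie on the edge of $\Gamma$.

REMARK 1: Because Theorem 2 concerns statements, it also covers vector targets. It gives uniform agreement over any definable family of sets, such as all ellipsoids or all polyhedra with a given number of faces.

### 3.2. *Two Classes of Central Priors*

We bound $\Delta_n$ for a class of priors on discrete distributions and a class of priors on densities.

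The first class consists of the Dirichlet processes $\mathrm{DP}(\alpha,Q)$. We hold $\alpha$ fixed and do not require it to be small.

For the second class, let $\mathcal X=[-1,1]^d$. A *Laplace series prior* draws a density proportional to
$$\exp\Big(\sum_{j\in\mathbb N_0^d\setminus\{0\}}|j|^{-\beta}\xi_jT_j(x)\Big),$$
where $\beta>d$ and the $\xi_j$ are independent standard Laplace variables.

PROPOSITION 1: *For every $\varepsilon>0$, the following bounds hold for every sample, with a constant $C$ that does not depend on $n$ or on the sample.*

(i) *Under a fixed Dirichlet process prior, $\Delta_n\le Cn^{-1/2+\varepsilon}$.*

(ii) *Suppose that $g$ is smooth in $x$ and that each $x$-derivative satisfies Assumption 1 with the same $\mathcal U$. Under a fixed Laplace series prior, $\Delta_n\le Cn^{-1/6+\varepsilon}$.*

The proof of part (ii) combines the tilting argument of Castillo and Rousseau (2015) with Stein's method; see Rosa (2026) for a general development of that approach. We do not claim that the exponent $1/6$ is sharp.

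### 3.3. *The Audience's Regret*

Consider the audience of Andrews and Shapiro (2026). Each agent has a loss with values in $[0,1]$ and signed variation in $\theta$ at most one. Each agent's prior has a density ratio $w(\theta)\in[\omega^{-1},\omega]$ relative to the central prior, with signed variation at most $\omega-\omega^{-1}$. Their Proposition 1 and Corollary 2 bound each agent's regret by $2\omega(2\omega-\omega^{-1})$ times the SK distance between the report and the central posterior.

Their Procedure 4 makes the normal report if it lies within SK distance $\tau$ of the bootstrap distribution. Otherwise, it reports the bootstrap distribution.

COROLLARY 1: *Let $\theta$ be tame, and run that procedure with either bootstrap. Every agent's regret is at most*
$$2\omega(2\omega-\omega^{-1})(\tau+\delta_n),$$
*and $\tau$ can be dropped when the bootstrap is reported. Under the conditions of Theorem 2(i), $\delta_n\to0$ in probability. Under the conditions of Theorem 2(ii), with probability at least $1-C/n$, we have $\delta_n\le Cn^{-1/2+\varepsilon}$ in case (i) of Proposition 1 and $\delta_n\le Cn^{-1/6+\varepsilon}$ in case (ii).*

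## 4. SAMPLING DISTRIBUTIONS AND THE LIMITS OF THE RESULTS

### 4.1. *A Gaussian Approximation for Tame Estimators*

Studies of weak identification often replace the sample moment function with a Gaussian process. Theorem 1 justifies this step for every tame estimator and test.

THEOREM 3: *Fix a tame statement, a distribution $\mu$ with full support, and $b,\varepsilon>0$. There is a constant $C$ such that, for all $n$ and all $P_0\ge b\mu$,*
$$\sup_c\big|\Pr\{\hat m\in A_c\}-\Pr\{m_{P_0}+Z/\sqrt n\in A_c\}\big|\le Cn^{-1/2+\varepsilon},\qquad Z\sim N(0,\Sigma_{P_0}).$$

The Gaussian process in Theorem 3 is centered at $m_{P_0}$, whereas the one that approximates the bootstrap is centered at $\hat m$. For an irregular target, this difference matters. Our results therefore do not imply that bootstrap intervals have correct frequentist coverage.

### 4.2. *The Role of the Assumptions*

*Analyticity cannot be replaced by infinite differentiability.* Let the data be uniform on $[0,1]$. Take $g(x,\gamma)=\exp\{-1/(\gamma-x)\}$ for $\gamma>x$, and zero otherwise. This function is smooth, with bounded derivatives of every order. The target
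$$\theta(P)=\sup\{\gamma\in\Gamma:m_P(\gamma)=0\}$$
has the form required by Definition 1, and it equals the lower endpoint of the support of $P$. Under a Dirichlet process prior with uniform base measure, the posterior puts probability one on $\theta=0$. Both bootstraps put probability one on $\theta\ge\min_iX_i>0$. The SK distance is one for every $n$.

*The exponent $1/2$ cannot be improved.* Let $\theta$ be the success probability of Bernoulli data, and take a Dirichlet process prior of full support. The posterior is continuous. The nonparametric bootstrap is a scaled binomial and has an atom of mass at least a constant times $n^{-1/2}$.

*Uniformity requires a restriction on $P_0$.* In the same example, let the success probability be $1/n$. With probability approaching $e^{-1}$, there are no successes. Both bootstraps are then point masses, and the SK distance is one.

Our results do not cover nonsmooth or unbounded moments, parameters of growing dimension, or general targets defined by integrating over $\gamma$. The constant in Theorem 1 comes from compactness and finiteness arguments and is not explicit. The results give rates, but not a numerical guarantee at a given sample size.

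## APPENDIX: PROOFS

We use four published results. Constants denoted by $C$ may change from line to line.

**(F1) O-minimality** (van den Dries and Miller (1994); van den Dries (1998, Chapters 3, 4, and 7)). Definability is preserved by Boolean operations, projections, closures, and differentiation. Given a definable $S\subseteq\mathbb R^a\times\mathbb R^K$ and finitely many definable functions on $\mathbb R^a$, we can split $S$ into finitely many definable $C^1$ submanifolds. Each projects onto a $C^1$ submanifold of $\mathbb R^a$ on which the given functions are $C^1$. Definable maps do not increase dimension. If $S$ is nonempty, then $\dim(\bar S\setminus S)<\dim S$. The set of points over which a fiber of $S$ has dimension at least $j$ is definable and has dimension at most $\dim S-j$.

**(F2) Parametrization** (the Yomdin–Gromov theorem, in the form of Pila and Wilkie (2006)). Consider a definable family of subsets of a bounded box, each of dimension at most $d$, and fix $k$. There is a constant $C$ such that each member is the union of the images of at most $C$ maps from $(0,1)^d$. These maps are $C^k$, with derivatives up to order $k$ bounded by $C$.

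**(F3) Tubes** (Wongkew (1993)). Let $V\subseteq\mathbb R^K$ be the zero set of a nonzero polynomial of degree at most $D$. For $u\le1$, the $u$-neighborhood of $V$ meets any unit ball in volume at most $C(K,D)u$. Summing over balls shows that its standard Gaussian measure is at most $C(K,D)u$.

**(F4) Coupling** (Zaitsev (1987)). Consider a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $B$, and let $u>0$. The sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $u$ with probability at most $CN^3\exp\{-u/(CN^3B)\}$. Here $C$ is absolute.

### A.1. *Normalizing a Family of Moments*

Fix $m_0$ and $r$. Write $m=m_0+h$, and let $\mathbb B$ be the open ball of radius $r$ in $\mathcal H$.

Because $\rho>1$, the map $\gamma\mapsto(\rho^{-|\nu|}T_\nu(\gamma))_\nu$ is holomorphic into $\ell^2$ near $\Gamma$. Each component of $\partial^\alpha m(\gamma)$ is therefore the sum of two terms. The first is the corresponding component of $\partial^\alpha m_0(\gamma)$, which is definable on $\Gamma$. The second is $\langle h,\kappa(\gamma)\rangle$, where $\kappa$ is an analytic map from a neighborhood of $\Gamma$ into $\mathcal H$.

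Call $f:\mathbb R^a\to\mathcal H$ *admissible* if it is a finite sum
$$f(\sigma)=\sum_ja_j(\sigma)F_j(\iota_j(\sigma)).\tag{2}$$
Here the $a_j$ are definable real functions, each $\iota_j$ is a definable map into a compact box, and each $F_j$ is an $\mathcal H$-valued analytic map on a neighborhood of that box. The inner product of two admissible maps is definable. Hence Gram–Schmidt orthonormalization preserves admissibility. It can make the coefficients $a_j$ unbounded, and the next lemma repairs this.

LEMMA 1: *Every bounded admissible map has the form $F\circ\iota$, where $\iota$ is a definable map into a compact box and $F$ is analytic on a neighborhood of that box.*

PROOF: We first prove a division statement. Let $F$ be analytic near $w_0$ with values in $\mathcal H$. We claim that, near $w_0$,
$$F=\sum_{l=1}^L\langle F,e_l\rangle U_l\tag{3}$$
for some vectors $e_l\in\mathcal H$ and analytic $\mathcal H$-valued maps $U_l$.

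The ring of real analytic germs at $w_0$ is Noetherian. The ideal generated by the germs $\langle F,e\rangle$, $e\in\mathcal H$, is therefore generated by finitely many of them, say $\phi_l=\langle F,e_l\rangle$.

For large integers $k$, let $H_k$ be the Hilbert space of power series $\sum_\alpha b_\alpha(w-w_0)^\alpha$ with squared norm $\sum_\alpha b_\alpha^2k^{-2|\alpha|}$. These series converge on the open cube of radius $1/k$ about $w_0$. Let $E_k$ be the set of $e\in\mathcal H$ such that
$$\langle F,e\rangle=\sum_lu_l\phi_l$$
on that cube for some $u\in H_k^L$ of norm at most $k$.

The sets $E_k$ cover $\mathcal H$. They are convex and symmetric, and they are closed by the weak compactness of balls in $H_k^L$. By Baire's theorem, some $E_k$ contains a ball about zero. For this $k$, the equation is solvable for every $e$, and its solution of minimal norm is a bounded linear function of $e$. The coefficient $b_\alpha$ of $u_l$ thus equals $\langle U_{l\alpha},e\rangle$, with $\|U_{l\alpha}\|\le Ck^{|\alpha|}$. The maps $U_l(w)=\sum_\alpha U_{l\alpha}(w-w_0)^\alpha$ satisfy (3).

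Now let $f$ be bounded and of the form (2). Put $\ell=1+\max_j|a_j|$. Then $f=\ell\,F\circ\iota$, where
$$F(c,w)=\sum_jc_jF_j(w_j),\qquad\iota=\big((a_j/\ell)_j,(\iota_j)_j\big).$$
The map $\iota$ takes values in a compact box. Cover this box with finitely many closed cubes, on a neighborhood of each of which (3) holds. Where $\iota(\sigma)$ lies in a given cube,
$$f(\sigma)=\sum_l\langle f(\sigma),e_l\rangle\,U_l(\iota(\sigma)).$$
These coefficients are definable and bounded. Assigning each $\sigma$ to the first cube that contains $\iota(\sigma)$ gives a representation (2) with bounded coefficients. Treating those coefficients as further arguments gives the result. *Q.E.D.*

### A.2. *Cells and Their Index*

A subset of $\mathbb R^a\times\mathbb B$ is *basic* if it has the form
$$\big\{(\sigma,h):(\sigma,\langle h,f_1(\sigma)\rangle,\dots,\langle h,f_J(\sigma)\rangle)\in S\big\},$$
with $S$ definable and the $f_j$ admissible. Basic sets are closed under Boolean operations and the addition of idle variables.

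A *manifold of index $i$* is an embedded $C^1$ submanifold of $\mathbb R^a\times\mathcal H$ such that the projection of each tangent space to $\mathcal H$ is Fredholm of index $i$.

A *cell* is a nonempty set
$$M=\{(\sigma,h)\in\Omega\times\mathbb B:(\sigma,f(\sigma)^*h)\in S\}$$
with the following ingredients:

- $\Omega\subseteq\mathbb R^a$ and $S\subseteq\Omega\times\mathbb R^K$ are bounded definable $C^1$ submanifolds, where $K\ge0$.
- For $\sigma\in\Omega$, the map $f(\sigma):\mathbb R^K\to\mathcal H$ is a linear isometry. Its columns are admissible, with the functions $a_j$ and $\iota_j$ in (2) of class $C^1$ on $\Omega$.

The map $(\sigma,h)\mapsto(\sigma,f(\sigma)^*h)$ is a submersion into $\Omega\times\mathbb R^K$. So $M$ is a submanifold of $\Omega\times\mathbb B$ of codimension $\dim\Omega+K-\dim S$. It is therefore a manifold of index $\dim S-K$.

From now on, a *projection* drops some of the real coordinates and keeps $h$. A set is *$i$-small* if it is covered by the projections of finitely many cells of index at most $i$. Subsets, finite unions, and projections of $i$-small sets are $i$-small.

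We write $\partial_MA$ for the set of points of $M$ at which the restriction of $1_A$ to $M$ is not locally constant.

LEMMA 2:

(a) *Every bounded basic set is a finite union of cells.*

(b) *A cell contained in a manifold $M$ of index $i$ has index at most $i$. If its index is $i$, it is open in $M$.*

(c) *If a manifold $M$ of index $i$ is bounded and basic, and $A$ is basic, then $\partial_MA$ is $(i-1)$-small.*

(d) *If $M$ is a cell of index $i$, then $\bar M\setminus M$ is $(i-1)$-small, where the closure is taken in $\mathbb R^a\times\mathbb B$.*

(e) *Let $M$ be a cell of index $i$, and let $\operatorname{pr}$ be a projection. The set $M^{\rm crit}$ on which the derivative of $\operatorname{pr}|_M$ is not injective is basic, and $\operatorname{pr}(M^{\rm crit})$ is $(i-1)$-small.*

PROOF: (a) Partition the values of $\sigma$ according to which of the $f_j(\sigma)$ lie in the span of their predecessors. On each piece, Gram–Schmidt gives an isometry $f(\sigma)$ with admissible columns. Each $\langle h,f_j(\sigma)\rangle$ is a definable function of $\sigma$ and $y=f(\sigma)^*h$, and $|y|<r$. Apply (F1) to the resulting bounded set of pairs $(\sigma,y)$.

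(b) Let the cell have index $i'$. By additivity of the Fredholm index, its tangent space has codimension $i-i'$ in the tangent space of $M$. Thus $i'\le i$. If $i'=i$, the inverse function theorem applies to the inclusion.

(c) Split $M\cap A$ and $M\setminus A$ into cells. By (b), those of index $i$ are open in $M$ and so miss $\partial_MA$. The others have index at most $i-1$.

(d) By Lemma 1, write $f=F\circ\iota$ on $\Omega$. Let
$$\tilde S=\{(\sigma,\iota(\sigma),y):(\sigma,y)\in S\},$$
and let $S'$ be the closure of $\tilde S$ minus $\tilde S$. Then $\dim S'<\dim S$. By continuity, $F(w)$ is an isometry whenever $(\sigma,w,y)\in S'$.

Suppose that $(\sigma_k,h_k)\in M$ converges to $(\sigma,h)\notin M$. Along a subsequence, $\iota(\sigma_k)\to w$. The point $(\sigma,w,F(w)^*h)$ lies in the closure of $\tilde S$. It does not lie in $\tilde S$, since $(\sigma,h)\notin M$. Hence $(\sigma,h)$ belongs to the projection of
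$$\{(\sigma,w,h):(\sigma,w,F(w)^*h)\in S'\}.$$
By (F1), this set is a finite union of cells of index at most $\dim S'-K\le i-1$.

(e) A vector $(\dot\sigma,0)$ is tangent to $M$ exactly when $\dot\sigma$ is tangent to $\Omega$ and $(\dot\sigma,(Df(\sigma)\dot\sigma)^*h)$ is tangent to $S$. By (2), this condition is definable in $\sigma$, $\dot\sigma$, and the inner products of $h$ with the finitely many vectors $F_j(\iota_j(\sigma))$ and $\partial_lF_j(\iota_j(\sigma))$. Definable conditions on the kernel of the derivative of $\operatorname{pr}|_M$ therefore describe basic sets.

Split $M^{\rm crit}$ into cells on each of which two things hold: the kernel has constant dimension $k\ge1$, and one specified dropped coordinate $\sigma_l$ is not identically zero on the kernel. Cells of index below $i$ need no argument. Let $M'$ be one of index $i$, so that $M'$ is open in $M$. By (d), it suffices to show that
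$$\operatorname{pr}(M')\subseteq\operatorname{pr}(\overline{M'}\setminus M').$$

If this fails, some nonempty fiber of $\operatorname{pr}|_{M'}$ is closed and bounded in a Euclidean space. Then $\sigma_l$ attains a maximum on that fiber. Near the maximizer, the Fredholm map $\operatorname{pr}|_{M'}$ takes the form $(x,z)\mapsto(x,\phi(x,z))$ in suitable $C^1$ coordinates, with $z\in\mathbb R^k$. Since the kernel has dimension $k$ throughout, $D_z\phi\equiv0$. The fiber is thus locally a manifold whose tangent space is the kernel. At a maximum, the differential of $\sigma_l$ must vanish on that space, which is a contradiction. *Q.E.D.*

### A.3. *Quantifiers*

Call a set *$k$-quantified* if it is obtained from a basic set by $k$ applications of "there exists $v\in[-1,1]$" or "for all $v\in[-1,1]$." This class is closed under complements and the addition of idle variables.

LEMMA 3: *If $A$ is $k$-quantified and $M$ is a cell of index $i$, then $\partial_MA$ is $(i-1)$-small.*

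PROOF: We use induction on $k$. The case $k=0$ is Lemma 2(c). Taking a complement if necessary, we may write
$$A=\{(\sigma,h):(\sigma,v,h)\in A'\text{ for some }v\in[-1,1]\},$$
where the lemma holds for $A'$.

*Step 1: Locate the values of $v$ at which $A'$ can change.* The set $M\times(-1,1)$ is a cell of index $i+1$. So
$$D=\partial_{M\times(-1,1)}A'\ \cup\ (M\times\{-1,1\})$$
is $i$-small. Cover $D$ by the projections of cells $N_1,\dots,N_J$ of index at most $i$, whose points we write as $(\sigma,v,w,h)$. By Lemma 2(a) and (b), we may assume that $(\sigma,h)\in M$ and $v\in[-1,1]$ on each $N_j$.

Let $\operatorname{pr}$ drop $(v,w)$. If $N_j$ has index $i$, then $\operatorname{pr}:N_j\to M$ has Fredholm index zero. It is therefore a local diffeomorphism on the basic set $N_j^\circ=N_j\setminus N_j^{\rm crit}$.

For two cells $N_j,N_l$ of index $i$, possibly equal, form the fiber product
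$$N_{jl}=\{(\sigma,v,w,v',w',h):(\sigma,v,w,h)\in N_j^\circ,\ (\sigma,v',w',h)\in N_l^\circ\}.$$
This set is bounded and basic. Locally it is a $C^1$ graph over $M$, so it is a manifold of index $i$.

*Step 2: Remove an $(i-1)$-small set.* Let $E$ be the union of the projections to the coordinates $(\sigma,h)$ of the following sets:

1. every $N_j$ of index below $i$, and every $\overline{N_j}\setminus N_j$;
2. every $N_j^{\rm crit}$;
3. every $\partial_{N_j}A'$, with $w$ treated as idle;
4. every $\partial_{N_{jl}}\{v<v'\}$ and $\partial_{N_{jl}}\{v>v'\}$.

The set $E$ is $(i-1)$-small. For the four items, this follows from Lemma 2(d), Lemma 2(e), the induction hypothesis, and Lemma 2(c), respectively.

*Step 3: Show that $A$ is locally constant elsewhere.* Fix $z_0=(\sigma_0,h_0)\in M\setminus E$. The fiber of each $N_j$ over $z_0$ is compact by item 1 and discrete by item 2. It is therefore finite. Each of its points extends to a continuous section over a connected neighborhood $U$ of $z_0$ in $M$.

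After shrinking $U$, these sections account for every point of every $N_j$ over $U$. To see this, suppose that other points of $N_j$ lay over a sequence converging to $z_0$. They would accumulate at a point of $\overline{N_j}$ over $z_0$. By item 1, that point lies in $N_j$, and this contradicts the local injectivity of $\operatorname{pr}$.

Let $v_1(z),\dots,v_L(z)$ be the $v$-coordinates of the sections. Shrink $U$ again. By item 4, their ordering, including all ties, is constant on $U$. The lowest equals $-1$ and the highest equals $1$, because $D$ contains $M\times\{-1,1\}$. By item 3, $1_{A'}$ is constant on the graph of each $v_l$.

The open band between two consecutive distinct graphs is connected and misses $D$. So $1_{A'}$ is constant on that band too. The graphs and bands cover $U\times[-1,1]$, and each projects onto all of $U$. Hence $1_A$ is constant on $U$, and $\partial_MA\subseteq E$. *Q.E.D.*

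LEMMA 4: *For a tame statement, there are finitely many triples $(K,F,(S_c)_c)$ with the following properties.*

- *The map $F$ is analytic near a compact box $W$, with values in the linear maps from $\mathbb R^K$ to $\mathcal H$.*
- *The sets $S_c\subseteq W\times[-r,r]^K$ form a definable family with $\dim S_c\le K-1$, and $F(w)$ is an isometry whenever $(w,y)\in S_c$.*
- *If $h\in\mathbb B$ and $m_0+h\in\partial A_c$, then $F(w)^*h=y$ for one of the triples and some $(w,y)\in S_c$.*

PROOF: Reparametrize all variables and constants by a definable surjection from $[-1,1]$ to $\mathbb R$. By Section A.1, the set $A=\{(c,h):m_0+h\in A_c\}$ is then $k$-quantified.

We construct the triples for $c$ in a bounded definable set $T$, by induction on $d=\dim T$. By (F1), we may assume that $T$ is a $C^1$ submanifold. Then $T\times\mathbb B$ is a cell of index $d$. By Lemma 3, $\partial_{T\times\mathbb B}A$ is covered by the projections of finitely many cells. Their ingredients $(S,f,K)$ satisfy $\dim S-K\le d-1$.

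Let $T'$ be the set of $c\in T$ over which one of these sets $S$ has a fiber of dimension at least the corresponding $K$. By (F1), $\dim T'\le d-1$. So $T'$ is empty if $d=0$, and is otherwise handled by the induction hypothesis.

For $c\in T\setminus T'$, write $f=F\circ\iota$ by Lemma 1. Let $S_c$ be the image of the fiber of $S$ over $c$ under $(\sigma,y)\mapsto(\iota(\sigma),y)$, restricted to $|y|\le r$. For other $c$, let $S_c$ be empty. If $m_0+h\in\partial A_c$, then $(c,h)\in\partial_{T\times\mathbb B}A$, which gives the last property. *Q.E.D.*

PROOF OF THEOREM 1: Let $\mathcal K$ be the closure of the set of vectors $F(w)u$, where $|u|=1$ and $(w,y)\in S_c$ for some triple in Lemma 4, some $c$, and some $y$. This is a compact set of unit vectors.

It suffices to bound, for one triple, the probability that $G=m+sZ$ satisfies
$$|F(w)^*G-y|<2\delta\quad\text{for some }(w,y)\in S_c.\tag{4}$$

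Choose an integer $k\ge K/\varepsilon$. By (F2), $S_c$ is covered by the images of at most $C$ maps $x\mapsto(w(x),y(x))$ on $(0,1)^{K-1}$ with bounded $C^k$ norms. Divide each domain into cubes of side at most $\min\{\delta^{1/k},\eta\}$, where $\eta>0$ is a constant chosen below. This requires at most $C\delta^{-\varepsilon}$ cubes in total.

Fix one cube, and let $F_0$ be the value of $F(w(x))$ at its center. Let $\Sigma$ be the covariance of $Z$. Put
$$V=F_0^*\Sigma F_0,\qquad\xi=V^{-1/2}F_0^*Z,\qquad\Lambda=\Sigma F_0V^{-1/2}.$$
By (1), $V\succeq\lambda I$ and $\|\Lambda\|\le\|\Sigma\|^{1/2}\le\lambda^{-1/2}$. The vector $\xi$ is standard normal. We have $G=G^\perp+s\Lambda\xi$, where $G^\perp$ is independent of $\xi$ and $\mathrm E\|G^\perp\|\le C$. Here and in (4), we identify $G$ with $G-m_0\in\mathcal H$.

Since $F_0^*\Lambda=V^{1/2}$, we can choose $\eta$ so that $F(w(x))^*\Lambda$ has an inverse of norm at most $2\lambda^{-1/2}$ throughout the cube. If (4) holds at a point $x$ of the cube, then
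$$|s\xi-\Psi(x)|\le C\delta,\qquad\Psi(x)=\big(F(w(x))^*\Lambda\big)^{-1}\big(y(x)-F(w(x))^*G^\perp\big).$$

Condition on $G^\perp$. The derivatives of $\Psi$ up to order $k$ are bounded by $C(1+\|G^\perp\|)$. By Taylor's theorem, on the cube $\Psi$ lies within $C(1+\|G^\perp\|)\delta$ of a polynomial map $\mathbb R^{K-1}\to\mathbb R^K$ of degree below $k$.

The image of such a map lies in the zero set of a nonzero polynomial whose degree $D$ depends only on $K$ and $k$. Indeed, the polynomials of degree at most $D$ in $K$ variables form a space whose dimension grows like $D^K$. Their compositions with the map lie in a space of dimension $O(D^{K-1})$. For large $D$, composition has a nontrivial kernel.

Thus $\xi$ must lie within $C(1+\|G^\perp\|)\delta/s$ of the zero set of a nonzero polynomial of degree at most $D$. By (F3), and after averaging over $G^\perp$, this has probability at most $C\delta/s$. Summing over cubes proves the theorem. *Q.E.D.*

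### A.4. *Statistical Results*

LEMMA 5: *For every sample, under either bootstrap, the law of $\sqrt n(m_P-\hat m)$ is within Prokhorov distance $Cn^{-1/2+\varepsilon}$ of $N(0,\hat\Sigma)$. For every $P_0$, the law of $\sqrt n(\hat m-m_{P_0})$ is within the same distance of $N(0,\Sigma_{P_0})$.*

PROOF: Let $\psi_\nu(x)=\rho^{|\nu|}a_\nu(x)$ be the orthonormal coordinates of $g(x,\cdot)$. They decay geometrically in $|\nu|$, uniformly in $x$. We can therefore retain $N=O((\log n)^p)$ scalar coordinates and leave a remainder of norm at most $n^{-2}$. Discarding the remainder moves each law in the lemma by at most $C/n$ in Prokhorov distance. For the Gaussian laws, this follows from Chebyshev's inequality.

For the sampling distribution and the nonparametric bootstrap, apply (F4) with $B=C/\sqrt n$ and $u=CN^3B\log n$.

For the Bayes bootstrap, let $E_1,\dots,E_n$ be independent standard exponentials with average $\bar E$. Then
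$$\sqrt n(m_P-\hat m)=\frac1{\bar E\sqrt n}\sum_iE_i\big(g(X_i,\cdot)-\hat m\big).$$
Truncating the $E_i$ at $3\log n$ changes the sum with probability at most $n^{-2}$. Centering the truncated variables does not change the sum, and their variance is $1-O(n^{-2})$. Apply (F4) with $B=C\log n/\sqrt n$.

Outside an event of probability $C/n$, we have $|\bar E-1|\le C\log n/\sqrt n$, and the Gaussian vector has norm at most $C\log n$. Correcting the variance and dividing by $\bar E$ therefore costs at most $C(\log n)^2/\sqrt n$. *Q.E.D.*

PROOF OF THEOREMS 2 AND 3: Let $G=m+sZ$ be as in Theorem 1, and let $U$ be any random element of $\mathcal M$ on the same probability space. Suppose that both lie in $B(m_0,r)$ and exactly one lies in $A_c$. Then the segment between them meets $\partial A_c\cap B(m_0,r)$. For $\delta\le1$, Theorem 1 gives
$$\sup_c\big|\Pr\{U\in A_c\}-\Pr\{G\in A_c\}\big|\le\Pr\{\|U-G\|>\delta\}+\Pr\{\|G-m_0\|\ge r-1\}+C\frac{\delta^{1-\varepsilon}}s.\tag{5}$$

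We next verify (1). For nonzero $f\in\mathcal H$, the function $x\mapsto\langle g(x,\cdot),f\rangle$ is continuous. It is nonconstant by the definition of $\mathcal H$. It therefore has positive variance under any $\mu$ of full support. By compactness, these variances are bounded below on $\mathcal K$.

If $P_0\ge b\mu$, then $\Sigma_{P_0}\succeq b\Sigma_\mu$. Also, $\mathrm E\|\hat\Sigma-\Sigma_{P_0}\|_{\rm HS}^2\le C/n$, because $g$ is bounded in norm. So there is a $\lambda$, not depending on $P_0$, for which $N(0,\Sigma_{P_0})$ satisfies (1), and $N(0,\hat\Sigma)$ satisfies (1) with probability at least $1-C/n$.

*Theorem 2(ii).* Condition on a sample for which $Z\sim N(0,\hat\Sigma)$ satisfies (1). Take
$$m_0=m_\mu,\qquad r=2+\sup_P\|m_P-m_0\|,\qquad G=\hat m+Z/\sqrt n.$$
Let $U=m_P$ be a posterior draw, and put $\zeta=\Delta_n+n^{-1/2}$. We may assume that $\zeta\le1$. By Strassen's theorem, there is a coupling under which $\|U-G\|>\zeta/\sqrt n$ has probability at most $\zeta$.

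Use (5) with $s=n^{-1/2}$ and $\delta=\zeta/\sqrt n\ge1/n$. The right side is at most $\zeta+C/n+Cn^\varepsilon\zeta$. By Lemma 5, the same argument bounds the difference between either bootstrap and $G$ by $Cn^{-1/2+2\varepsilon}$. The triangle inequality gives both claims, since $\varepsilon$ is arbitrary.

*Theorem 3.* Repeat the argument with $U=\hat m$ and $G=m_{P_0}+Z/\sqrt n$, where $Z\sim N(0,\Sigma_{P_0})$.

*Theorem 2(i).* Take $\mu=P_0$ and $m_0=m_{P_0}$. The derivatives of $m_0$ are definable on $\Gamma$. Hence
$$A'_{c,u}=\{m:m_0+u(m-m_0)\in A_c\}$$
is a tame statement with free constants $(c,u)$. Apply (5) to this statement, with $s=1$, $u=n^{-1/2}$, and
$$U=m_0+\sqrt n(m_P-m_0),\qquad G=m_0+H_n+Z,$$
where $H_n=\sqrt n(\hat m-m_0)$ and $Z\sim N(0,\hat\Sigma)$. Note that $U\in A'_{c,u}$ exactly when $m_P\in A_c$.

Let $\zeta_n=\Delta_n+n^{-1/4}$. For large $n$, this exceeds the relevant Prokhorov distance for both the posterior and the bootstrap. Suppose that $r\ge4$, $\|H_n\|\le r/2$, $\zeta_n\le1$, and (1) holds. Then (5) with $\varepsilon=1/2$ and $\delta=\zeta_n$ yields
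$$D_n\le2\zeta_n+C/r^2+C_r\zeta_n^{1/2},$$
where $C$ does not depend on $r$. We have $\mathrm E\|H_n\|^2\le C$ and $\zeta_n\to0$ in probability. Let $n\to\infty$ and then $r\to\infty$. *Q.E.D.*

PROOF OF PROPOSITION 1: (i) A posterior draw can be written as $(1-V)P^B+VP'$. Here $P^B$ is a Bayes bootstrap draw, $P'$ is a prior draw, and $V\sim\mathrm{Beta}(\alpha,n)$. Its moment function is within $CV$ of $m_{P^B}$. Since $\Pr\{V>(\log n)^2/n\}\le C/n$, the result follows from Lemma 5.

(ii) Retain $N$ scalar coordinates $\psi_1,\dots,\psi_N$ as in Lemma 5. Let $\psi$ be one of these functions or a product of two. Each derivative of $\psi$ is bounded uniformly over these choices. Its Chebyshev coefficients $c_j$ therefore satisfy $\sum_j|j|^\beta|c_j|\le L$ for a fixed $L$.

Let $P_t$ have density proportional to $e^{t\psi}$ with respect to $P$. This tilt shifts $\xi_j$ by $t|j|^\beta c_j$. Hence the prior law of $P_t$ has a density $r_t$ with respect to the prior, with $|\log r_t|\le L|t|$. Writing $\mathrm E$ for posterior expectation, a change of variables gives
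$$\mathrm E\big[H(P_t)\exp\{ntP_n\psi-n\log Pe^{t\psi}\}\big]=\mathrm E[H(P)r_t(P)]$$
for every bounded $H$.

Put $W_\phi=\sqrt n(P-P_n)\phi$. Take $H=\chi(W_{\phi_1},\dots,W_{\phi_J})$, where $\chi$ is $C^1$ and the $\phi_j$ are bounded. Subtract $\mathrm EH$, divide by $t\sqrt n$, and let $t\to0$. This gives
$$\Big|\mathrm E\Big[\sum_j\partial_j\chi\cdot\operatorname{Cov}_P(\phi_j,\psi)-W_\psi\,\chi\Big]\Big|\le\frac{L\,\mathrm E|\chi|}{\sqrt n}.\tag{6}$$
The choice $\chi=W_\psi$ shows that $\mathrm EW_\psi^2\le C$. Applying this bound to the $\psi_j$ and their products yields
$$\mathrm E\big|\operatorname{Cov}_P(\psi_j,\psi_k)-\hat\Sigma_{jk}\big|\le C/\sqrt n.\tag{7}$$

Let $W=(W_{\psi_j})_{j\le N}$, and let $Z$ be centered Gaussian with covariance $(\hat\Sigma_{jk})_{j,k\le N}$. Let $u$ be a smooth function with bounded derivatives, whose first and second partial derivatives are at most $B$ in absolute value. Define
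$$\chi(w)=-\int_0^\infty\Big[\mathrm Eu\big(e^{-t}w+\sqrt{1-e^{-2t}}\,Z\big)-\mathrm Eu(Z)\Big]dt.$$
The first and second partial derivatives of $\chi$ are also bounded by $B$. It solves Stein's equation
$$\sum_{j,k}\hat\Sigma_{jk}\,\partial_{jk}\chi(w)-\sum_kw_k\,\partial_k\chi(w)=u(w)-\mathrm Eu(Z).$$
Apply (6) to $\partial_k\chi$ with $\psi=\psi_k$, sum over $k$, and use (7). We obtain
$$|\mathrm Eu(W)-\mathrm Eu(Z)|\le CN^2B/\sqrt n.$$

Given a Borel set and $\eta\in(0,1]$, mollification produces a function $u$ with values in $[0,1]$ that equals one on the set, vanishes outside its $\eta$-neighborhood, and has $B\le CN/\eta^2$. Thus
$$\Delta_n\le\eta+\frac{CN^3}{\eta^2\sqrt n}+\frac Cn.$$
Take $\eta=n^{-1/6}$. *Q.E.D.*

PROOF OF COROLLARY 1: Set $\delta_n=2D_n$. The bootstrap is within SK distance $\delta_n$ of the central posterior. When the normal report is used, it is within $\tau+\delta_n$. Apply the quoted regret bound, Theorem 2, and Proposition 1. *Q.E.D.*
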